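# Minimax Regression from Aggregate Responses: A Phase Transition in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

To protect sensitive responses, a data holder may release only their averages over bags of samples. Javanmard, Chen, Mirrokni, Badanidiyuru and Fu (2024) proposed an estimator that interpolates between a bag-level and an instance-level loss, and computed its risk in high-dimensional linear regression. We determine how far this estimator can be improved. For Gaussian features whose unknown covariance has condition number at most $K$, we find the exact limit of the minimax prediction risk, for every $K$, bag size, noise level and ratio $\psi$ of sample size to dimension. The lower bound covers all estimators, even with adaptively chosen bags. It is attained with fixed bags, by adding a ridge penalty to the interpolating loss and rescaling the minimizer. The hardest covariance is a rank-one perturbation of the identity. For $\psi>1$ there is a phase transition at $K_*=\psi/(\psi-1)$. Below $K_*$ the minimax risk increases strictly with $K$, and no loss built from the model's predictions alone attains it. From $K_*$ on the risk is constant, and an explicit multiple of the interpolating estimator is minimax. We also obtain the exact cost of hiding the individual features, and the optimal bag size under Gaussian privacy noise.

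## 1 Introduction

In advertising measurement and pooled medical testing, a learner often sees the features of each individual but only the average response of a group. Formally, there are $n=mk$ samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, split into bags $B_1,\dots,B_m$ of size $k$. The learner receives the feature matrix $X\in\mathbb R^{n\times d}$ and the mean response $\bar y_a$ of each bag.

Let $P$ be the projection of $\mathbb R^n$ that replaces each coordinate by its bag mean. For linear models, Javanmard et al. (2024a) compare two losses.

- **Bag-level loss:** $\mathcal L_{\rm bag}(\theta)=\frac1n\|Py-PX\theta\|^2$, which fits mean predictions to mean responses.
- **Instance-level loss:** $\mathcal L_{\rm ins}(\theta)=\frac1n\|Py-X\theta\|^2$, which fits each prediction to the mean response of its bag.

They observe that the difference, $\frac1n\|(I-P)X\theta\|^2$, acts as a regularizer. This leads them to the interpolating estimator

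$$\hat\theta_{\rm int}(\rho)=\arg\min_\theta\mathcal L_\rho(\theta),\qquad \mathcal L_\rho=(1-\rho)\mathcal L_{\rm bag}+\rho\,\mathcal L_{\rm ins},\qquad\rho\in[0,1].$$

They compute its limiting risk for isotropic Gaussian features when $n/d\to\psi>1$.

That analysis compares members of one family, and it leaves a puzzle. If the feature covariance is known, the within-bag deviations $(I-P)X$ carry no information about the regression vector, so an optimal estimator can ignore the regularizer. Its value must come from uncertainty about the covariance. We measure this uncertainty by a bound on the condition number, and we solve the resulting minimax problem exactly.

### 1.1 Summary of contributions and organization of the paper

(i) Section 2 shows that the minimax risk converges to the root of an explicit equation of degree at most three. We give a least favorable prior and a closed-form estimator that attains the bound. To our knowledge, the result is new for every $K>1$ even without aggregation ($k=1$).

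(ii) Section 3 derives the phase transition at $K_*$ and determines when the interpolating loss is optimal. It also shows that for $k>1$, access to individual features lowers the minimax risk exactly when $K>1$.

(iii) Section 4 treats noisy aggregates. Under Gaussian noise proportional to the sensitivity of a bag mean, singleton bags are strictly optimal.

Section 5 gives a numerical example. All proofs are in the appendices.

### 1.2 Related work

**Aggregate responses.** The choice of bags has been studied by Chen et al. (2023), by Javanmard et al. (2024b), who form bags adaptively, and by Agarwal et al. (2024). These works analyze particular losses. Our lower bound applies to every estimator and every rule for choosing disjoint bags, provided the rule does not see individual responses.

**Exact minimax risks.** The closest results concern $k=1$. Dicker (2016) proved that ridge regression is asymptotically minimax over a ball when the covariance is known, which corresponds to our case $K=1$. For unknown covariance and $\psi>1$, Dicker (2013) proved that a multiple of least squares is asymptotically optimal among linearly equivariant estimators. Our formula joins these two values as $K$ grows, and reaches the second at a finite $K$ with no restriction on the estimator. Without a bound on the signal, least squares is minimax (Mourtada, 2022).

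**Other related works.** Yuval and Rosset (2023) study mixed losses of a similar form in semi-supervised regression. Lecoiu et al. (2026) and Lu et al. (2026) optimize over spectral shrinkage estimators for a given covariance model. Priors that tie the covariance to the regression vector appear in earlier lower bounds, such as that of Verzelen and Gassiat (2018). Conditionally on the features, our prior is a ridge-regularized form of the $g$-prior of Zellner (1986).

## 2 Main results

### 2.1 Intuition: the interpolating loss is a log-likelihood

Throughout, $x_i\sim N(0,\Sigma)$ and $y_i=x_i^\top\theta_0+w_i$ with $w_i\sim N(0,\sigma^2)$. All the $x_i$ and $w_i$ are independent.

Suppose the features have reduced variance in the direction of the regression vector. Then $X$ itself is evidence in favor of models whose predictions vary little, and the regularizer expresses this evidence.

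**Lemma 2.1.** *Let $t\ge0$, and consider the model in which the regression vector is $\theta$ and $\Sigma=(I+t\theta\theta^\top)^{-1}$. Up to a term free of $\theta$, twice the negative log-likelihood of $(X,\bar y_1,\dots,\bar y_m)$ is*

$$t\|X\theta\|^2+\sigma^{-2}\|P(y-X\theta)\|^2-n\log(1+t\|\theta\|^2).$$

*Again up to a term free of $\theta$, the first two terms sum to*

$$\frac{n}{\sigma^2(1+\sigma^2t)}\,\mathcal L_\rho\big((1+\sigma^2t)\theta\big),\qquad \rho=\frac{\sigma^2t}{1+\sigma^2t}.\tag{1}$$

A prior that cancels the logarithm makes the posterior exactly Gaussian, and this gives our lower bound. The upper bound must then show that no other covariance with condition number at most $K$ is harder.

### 2.2 Linear models: the exact minimax risk

Write $\|v\|_\Sigma^2=v^\top\Sigma v$. The prediction risk is ${\rm Risk}(\hat\theta)=\mathbb E\|\hat\theta-\theta_0\|_\Sigma^2$, and the parameter space is

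$$\mathcal P_K=\big\{(\Sigma,\theta_0):\ \Sigma\succ0,\ \ \lambda_{\max}(\Sigma)\le K\lambda_{\min}(\Sigma),\ \ \|\theta_0\|_\Sigma\le1\big\}.$$

After a change of basis, this also covers a learner who knows any reference matrix that approximates $\Sigma$ within a factor $K$.

**Assumption 2.2 (Asymptotic setting).** We let $d\to\infty$ with $n/d\to\psi\in(0,\infty)$. The integer $k\ge1$ and the numbers $\sigma>0$ and $K\in[1,\infty)$ are fixed and known.

**Assumption 2.3 (Bagging).** A *strategy* sees $X$, queries at most $m=n/k$ disjoint nonempty bags of any sizes, and outputs an estimate. Each bag may depend on $X$, on the earlier mean responses and on independent randomness. By *fixed bags* we mean a partition into bags of size $k$ that does not depend on the data.

Set

$$t=\min\Big\{1-\frac1K,\ \frac1\psi\Big\},$$

and let $R=R(K)$ be the root in $(0,1)$ of

$$\boxed{\,k\,(1-R)(R+\sigma^2)(1-\psi t^2R)=\psi R\,(1-tR)^2.\,}\tag{2}$$

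Appendix A shows that there is exactly one such root. Define

$$p=1-tR,\qquad q=\frac{1-R}{p},\qquad \chi=\frac Rp,\qquad\mu=(1-t)(1-\psi t).\tag{3}$$

For fixed bags, put $E=tI+\sigma^{-2}P$ and

$${\rm df}(\lambda)=\frac1d\operatorname{tr}\big[X^\top EX\,(X^\top EX+\lambda dI)^{-1}\big].$$

If $\mu=0$, let $\hat\lambda=0$. Otherwise let $\hat\lambda$ be the smallest $\lambda\ge\mu\|X\|_F^2/(2Knd)$ with ${\rm df}(\lambda)\le1-\mu\chi$. The lower cutoff serves only to control moments. Our estimator is

$$\hat\theta_*=\frac{p}{\sigma^2}\,(X^\top EX+\hat\lambda dI)^{-1}X^\top Py.\tag{4}$$

By Lemma 2.1, it is $p/(1+\sigma^2t)$ times the minimizer of $\mathcal L_\rho$ plus a ridge penalty, with $\rho$ as in (1).

**Theorem 2.4.** *Under Assumptions 2.2 and 2.3, the minimax risk over $\mathcal P_K$ converges to $R$. More precisely:*

- ***Lower bound:*** *There are priors on $\mathcal P_K$, supported on pairs with $\Sigma=(I+t\theta_0\theta_0^\top)^{-1}$, under which every sequence of strategies satisfies*
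$$\mathbb P\big(\|\hat\theta-\theta_0\|_\Sigma^2\le R-\varepsilon\big)\to0\quad\text{for every }\varepsilon>0.$$

- ***Upper bound:*** *With any fixed bags,*
$$\limsup_{d\to\infty}\ \sup_{\mathcal P_K}\ {\rm Risk}(\hat\theta_*)\le R.$$

Thus choosing bags adaptively does not lower the limiting minimax risk. Neither does knowing that all but one of the eigenvalues of $\Sigma$ equal one.

Since $\hat\theta_*$ is linear in $y$, the upper bound also holds for any noise that is independent of $X$ and has mean zero and covariance $\sigma^2I$.

## 3 Discussion

### 3.1 Role of the condition number

Let $K_*=\psi/(\psi-1)$ if $\psi>1$, and $K_*=\infty$ otherwise.

**Corollary 3.1.** *The risk $R(K)$ is strictly increasing up to $K_*$. If $\psi\le1$, it tends to $1$ as $K\to\infty$. If $\psi>1$, then for all $K\ge K_*$ it is the root in $(0,1)$ of*

$$k(1-R)(R+\sigma^2)=R(\psi-R).\tag{5}$$

At $K=1$, the right side of (5) is replaced by $\psi R$. So the full cost of not knowing the covariance equals the cost of losing $Rd$ samples. This full cost can be incurred at a small condition number. With eleven samples per dimension, $K_*=1.1$.

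### 3.2 Comparison with the interpolating estimator

Call an estimator *equivariant* if replacing $X$ by $XM$, for invertible $M$, replaces $\hat\theta$ by $M^{-1}\hat\theta$. If a loss involves $X$ and $\theta$ only through the predictions $X\theta$, then its minimizer is equivariant whenever it is unique. Every multiple of $\hat\theta_{\rm int}(\rho)$ is equivariant.

**Corollary 3.2.** *Let $\psi>1$ and use fixed bags.*

*(a) If $K\ge K_*$, the following estimator is asymptotically minimax:*
$$\frac{\psi-R}{\psi+\sigma^2}\ \hat\theta_{\rm int}\Big(\frac{\sigma^2}{\psi+\sigma^2}\Big).$$

*(b) If $K<K_*$, no equivariant estimator is asymptotically minimax. Its worst-case risk is at least $R(K_*)-o(1)$.*

*(c) Without rescaling, $\hat\theta_{\rm int}(\rho)$ has limiting worst-case risk strictly above $R(K_*)$ for every $\rho\in(0,1]$. The same holds for $\rho=0$ when $\psi>k$.*

In both phases, the interpolation parameter (1) of the minimax estimator does not depend on the bag size.

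### 3.3 The cost of hiding individual features

The bag-level loss needs only the mean feature vector $\bar x_a$ of each bag, so it also offers some protection for the features. We can price this protection exactly.

**Corollary 3.3.** *Suppose the bags are fixed and the learner sees only $(\bar x_a,\bar y_a)_{a\le m}$. The minimax risk converges to the value $R_{\rm bag}$ obtained by replacing $(\psi,k)$ with $(\psi/k,1)$ in the definition of $t$ and in (2). If $K=1$ or $k=1$, then $R_{\rm bag}=R$. Otherwise $R_{\rm bag}>R$.*

When $1<\psi\le k$, the contrast is large. As $K\to\infty$, $R_{\rm bag}$ tends to $1$, the risk of the zero estimator, while $R$ stays at $R(K_*)<1$.

## 4 Aggregate learning with privacy noise

The sensitivity of a bag mean is proportional to $1/k$. Additive privacy mechanisms therefore use noise with standard deviation $\tau/k$, where $\tau$ does not depend on $k$. Javanmard et al. (2024a) find that, for the interpolating estimator with large $\rho$, larger bags give smaller risk. Under Gaussian noise, this advantage disappears when the estimator is chosen optimally.

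**Corollary 4.1.** *Fix $\tau\ge0$. Suppose all bags have size $k$, and each mean is released with independent $N(0,\tau^2/k^2)$ noise. The minimax risk converges to the root of (2) with $\sigma^2$ replaced by $\sigma^2+\tau^2/k$. This root is strictly increasing in $k$.*

*For fixed bags and Laplace noise of the same variance, the same value is the limiting minimax risk among estimators that are linear in the released means.*

The corollary concerns unclipped responses and a fixed noise level. It makes no claim about nonlinear estimators under Laplace noise.

## 5 A numerical example

Take $\psi=2$, $k=2$ and $\sigma=1$, so that $K_*=2$. The limiting risks have closed forms.

| Limiting worst-case risk | $K=1$ | $K=2$ | $K\to\infty$ |
|---|---|---|---|
| $\hat\theta_{\rm int}(\rho)$, best $\rho\in(0,1]$ | $1$ | $1$ | $1$ |
| Minimax, mean features only | $(\sqrt5-1)/2\approx0.618$ | $0.8$ | $1$ |
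| Minimax, individual features | $(\sqrt5-1)/2\approx0.618$ | $\sqrt3-1\approx0.732$ | $\sqrt3-1\approx0.732$ |

The first row is derived in Appendix C. Here tuning $\rho$ alone never beats the zero estimator. For $K\ge2$, taking $\rho=1/3$ and multiplying by $1-1/\sqrt3$ is optimal among all strategies.

## 6 Conclusion

We found the exact minimax risk of Gaussian linear regression from aggregate responses at every condition number. Two changes make the interpolating estimator optimal: a scalar factor and, below the threshold $K_*$, a ridge penalty. No other loss or adaptive choice of bags lowers the limiting worst-case risk further. We have not treated non-Gaussian features or adaptation to unknown signal and noise levels.

## Appendix A. Identities and technical lemmas

### A.1 Proof of Lemma 2.1

The density of $X$ is

$$(2\pi)^{-nd/2}(1+t\|\theta\|^2)^{n/2}\exp\big(-\tfrac12\|X\|_F^2-\tfrac t2\|X\theta\|^2\big).\tag{6}$$

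Given $X$, the means $\bar y_a$ are independent $N(\bar x_a^\top\theta,\sigma^2/k)$. This proves the first claim. For the second, both expressions have quadratic part $\theta^\top X^\top(tI+\sigma^{-2}P)X\theta$ and linear part $-2\sigma^{-2}y^\top PX\theta$. ∎

### A.2 The equation for $R$

Put $\psi_1=\psi/k$, $\psi_2=\psi-\psi_1$, $e_1=t+\sigma^{-2}$, $e_2=t$, and

$$b(x)=\frac{\psi_1e_1}{1+e_1x}+\frac{\psi_2e_2}{1+e_2x}.\tag{7}$$

For any $R\in(0,1]$, define $p,q,\chi$ by (3), and let

$$u=\psi t^2R,\qquad\omega=\frac{R}{R+\sigma^2},\qquad A=\psi_1\omega,\qquad\gamma_i=\frac{e_i\chi}{1+e_i\chi}.$$

Direct substitution gives

$$1-q=(1-t)\chi,\quad 1-tq=\frac{1-t}p,\quad\frac{\chi}{\sigma^2(1+e_1\chi)}=\omega,\quad\gamma_1=tR+p\omega,\quad\gamma_2=tR,\tag{8}$$

$$\chi b(\chi)=\psi tR+pA,\qquad1-\psi tR-\mu\chi=q(1-u).\tag{9}$$

Hence (2) is equivalent to each of

$$pA=q(1-u),\qquad\qquad\chi\,(b(\chi)+\mu)=1.\tag{10}$$

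The map $R\mapsto\chi$ is strictly increasing. The function $\chi(b(\chi)+\mu)$ is strictly increasing, vanishes at $R=0$, and equals $1+pA>1$ at $R=1$. So (2) has exactly one root in $(0,1)$.

From now on $R$ is this root, $b=b(\chi)$ and $a=A/\chi$. Since $u\le tR$, we have $A\ge q$. Since $\psi\ge A$, we have $1\ge\chi b\ge A(tR+p)=A$.

Next, $K\mu=1-\psi t$, because either $1-t=1/K$ or both sides vanish. Therefore $\chi(b+K\mu)=1+t\chi(1-\psi t)=(1-u)/p$. In summary,

$$q\le A\le1,\qquad\chi(b+K\mu)=A/q.\tag{11}$$

Note also that $\mu=0$ forces $t=1/\psi>0$ and $\psi>1$.

### A.3 Weighted ridge regression

The next lemma is a two-weight version of the standard ridge asymptotics (see Hastie et al., 2022). We prove it in Appendix D because we need it uniformly in the penalty. In this lemma, $e_1>0$ and $e_2\ge0$ may be any constants, with $b(\cdot)$ given by (7).

Let $Z\in\mathbb R^{n\times d}$ have independent $N(0,1)$ entries, let $w\sim N(0,\sigma^2I)$ be independent of $Z$, and let $\|\beta\|=1$. Let $\Pi$ project onto the first $m$ coordinates. Set

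$$D=e_1\Pi+e_2(I-\Pi),\quad h=\sigma^{-2}\Pi(Z\beta+w),\quad G=Z^\top DZ+dL,\quad\hat\beta=G^{-1}Z^\top h.$$

Here $L$ is a deterministic symmetric matrix with $\ell I\preceq L\preceq\ell'I$, for constants $0\le\ell\le\ell'$. If $\ell=0$, we require $e_2>0$ and $\psi>1$.

The function
$$\Phi_L(x)=\frac1d\operatorname{tr}\big(xb(x)I+xL\big)^{-1}$$
decreases strictly from $\infty$ to a limit below $1$. Let $\chi_L$ solve $\Phi_L(\chi_L)=1$. Uniformly in $L$, this root lies in a compact subset of $(0,\infty)$. On compact subsets, $-\Phi_L'$ lies between two positive constants that do not depend on $L$.

**Lemma A.1.** *The following hold uniformly in $L$ and $\beta$.*

*(i) $\operatorname{tr}G^{-1}=\chi_L+o_{\mathbb P}(1)$ and $\frac1d\operatorname{tr}(Z^\top DZG^{-1})=\chi_Lb(\chi_L)+o_{\mathbb P}(1)$.*

*(ii) Put $W=(b(\chi_L)I+L)^{-1}$ and $a_L=\psi_1/(\sigma^2(1+e_1\chi_L))$. Each moment of $\|\hat\beta\|$ is bounded for large $d$. The quantities $C=\mathbb E\langle\beta,\hat\beta\rangle$ and $H=\mathbb E\|\hat\beta\|^2$ satisfy*

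$$C=a_L\beta^\top W\beta+o(1),\qquad H=a_L^2\|W\beta\|^2+\frac{\operatorname{tr}W^2}{d}\,T(C,H)+o(1),$$

*where*

$$T(C,H)=\psi_1\frac{(1+\sigma^2)\sigma^{-4}-2e_1\sigma^{-2}C+e_1^2H}{(1+e_1\chi_L)^2}+\psi_2\frac{e_2^2H}{(1+e_2\chi_L)^2}.$$

## Appendix B. Proof of Theorem 2.4

### B.1 The lower bound

**The prior.** For $\eta>0$, draw $\theta_0$ from the density proportional to

$$(1+t\|\theta\|^2)^{-n/2}\exp\big(-(\mu+\eta)d\|\theta\|^2/2\big),$$

and set $\Sigma=(I+t\theta_0\theta_0^\top)^{-1}$. Let $s=\|\theta_0\|^2$. The density of $\log s$ at $\xi$ is proportional to

$$\exp\Big(\frac d2\Big[\xi-\frac nd\log(1+te^\xi)-(\mu+\eta)e^\xi\Big]\Big).$$

The bracket is concave and converges locally uniformly to a strictly concave function. By Laplace's method, $s$ converges in probability to the solution $s_\eta$ of

$$\frac{\psi ts}{1+ts}+(\mu+\eta)s=1.$$

At $\eta=0$ the solution is $s_0=1/(1-t)$. The left side is strictly increasing in $s$ and $\eta$, so $s_\eta<s_0$, and $s_\eta\to s_0$ as $\eta\downarrow0$. We may therefore let $\eta=\eta_d\downarrow0$ slowly enough that

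$$s\to s_0\text{ in probability},\qquad\mathbb P(s\le s_0)\to1.$$

On $\{s\le s_0\}$, the condition number of $\Sigma$ is $1+ts\le1/(1-t)\le K$, and $\|\theta_0\|_\Sigma^2=s/(1+ts)\le1$. It suffices to prove the claim for this prior. Conditioning on $\{s\le s_0\}$ then gives a prior on $\mathcal P_K$ with the same property.

**The posterior.** Condition on the strategy's own randomness. Given $\theta_0$, $X$ and the earlier answers, the next bag $B_a$ is determined. Because the bags are disjoint, its answer is $N(\bar x_a^\top\theta_0,\sigma^2/|B_a|)$.

The prior cancels the determinant factor in (6). Hence the posterior of $\theta_0$ is exactly Gaussian, with some mean $\bar\theta$ and covariance

$$V=\big(X^\top(tI+\sigma^{-2}P_{\mathcal B})X+(\mu+\eta_d)dI\big)^{-1}.$$

Here $\mathcal B$ is the realized sequence of bags, and $P_{\mathcal B}$ projects onto the span of their indicator vectors.

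**A bound for all bags at once.** We claim that

$$\|V\|=O_{\mathbb P}(1/d),\qquad\operatorname{tr}V\ge\chi-o_{\mathbb P}(1).\tag{12}$$

Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian, so that $X-Z$ has rank at most one. There is a constant $c>0$ such that, with probability tending to one,

$$tY^\top Y/d+\mu I\succeq cI\quad\text{for }Y\in\{X,Z\}.\tag{13}$$

This is immediate if $\mu>0$. If $\mu=0$, it follows from $t>0$, from $\Sigma\succeq(1-t)I$ on $\{s\le s_0\}$, and from $\sigma_{\min}(Z)/\sqrt d\to\sqrt\psi-1>0$. The first part of (12) follows.

There are at most $(m+1)^n$ possible sequences $\mathcal B$. For each, fix a projection $P'_{\mathcal B}\succeq P_{\mathcal B}$ of rank exactly $m$. Put $E_{\mathcal B}=tI+\sigma^{-2}P'_{\mathcal B}$, $f(x)=1/\max(x,c)$, and

$$N_{\mathcal B}(Y)=\frac1d\operatorname{tr}f\big(Y^\top E_{\mathcal B}Y/d+\mu I\big).$$

On the event (13), $\operatorname{tr}V\ge N_{\mathcal B}(X)-\eta_d/c^2$. The matrices defining $N_{\mathcal B}(X)$ and $N_{\mathcal B}(Z)$ differ by rank at most two. Since $f$ is monotone and bounded, interlacing gives $N_{\mathcal B}(X)=N_{\mathcal B}(Z)+O(1/d)$.

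We now use the concentration argument of Guionnet and Zeitouni (2000). The function $x\mapsto f(x^2+\mu)$ is Lipschitz, and the vector of singular values of a matrix is $1$-Lipschitz in Frobenius norm. Applied to $E_{\mathcal B}^{1/2}Z/\sqrt d$, these facts show that $N_{\mathcal B}$ is $O(1/d)$-Lipschitz in $Z$. Gaussian concentration and a union bound give

$$\mathbb P\Big(\max_{\mathcal B}|N_{\mathcal B}(Z)-\mathbb EN_{\mathcal B}(Z)|>\varepsilon\Big)\le2(m+1)^ne^{-c'\varepsilon^2d^2}\to0.$$

By rotation invariance, the expectation does not depend on $\mathcal B$. It tends to $\chi$ by bounded convergence and Lemma A.1(i) with $L=\mu I$, for which $\chi_L=\chi$ by (10). This proves (12).

**The best possible angle.** Given the data, $\theta_0-\bar\theta\sim N(0,V)$. So (12) implies $\langle v,\theta_0-\bar\theta\rangle=o_{\mathbb P}(1)$ for every unit vector $v$ computed from the data. Also $\|\theta_0-\bar\theta\|^2=\operatorname{tr}V+o_{\mathbb P}(1)$, since its conditional variance is $2\operatorname{tr}V^2=O_{\mathbb P}(1/d)$.

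In particular $\|\bar\theta\|=O_{\mathbb P}(1)$. Expanding $s=\|\bar\theta+(\theta_0-\bar\theta)\|^2$ gives

$$\|\bar\theta\|^2=s-\operatorname{tr}V+o_{\mathbb P}(1)\le s_0-\chi+o_{\mathbb P}(1).$$

Let $v$ be the direction of $\hat\theta$, or a fixed unit vector if $\hat\theta=0$. By (8),

$$\alpha:=\frac{\langle v,\theta_0\rangle^2}{s}\le1-(1-t)\chi+o_{\mathbb P}(1)=q+o_{\mathbb P}(1).$$

**The loss.** Put $\bar s=s/(1+ts)$, which tends to $1$ in probability. We have

$$\|\theta_0\|_\Sigma^2=\bar s,\qquad \|v\|_\Sigma^2=1-t\bar s\alpha,\qquad (v^\top\Sigma\theta_0)^2=\alpha\bar s(1-t\bar s).$$

Minimizing over all multiples of $v$ gives

$$\|\hat\theta-\theta_0\|_\Sigma^2\ \ge\ \bar s\,\frac{1-\alpha}{1-t\bar s\alpha}\ \ge\ \frac{1-q}{1-tq}-o_{\mathbb P}(1),$$

because the middle expression decreases in $\alpha$. By (8), $(1-q)/(1-tq)=p\chi=R$. ∎

### B.2 The upper bound

The penalty $\hat\lambda$ depends only on $X$. So the risk is a nonnegative quadratic form in $\theta_0$ plus a variance term free of $\theta_0$. We may therefore assume $\|\theta_0\|_\Sigma=1$.

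**Whitening.** Write $P=Q^\top\Pi Q$ with $Q$ orthogonal. Put $Z=QX\Sigma^{-1/2}$ and $\beta=\Sigma^{1/2}\theta_0$, and define

$$\theta(\lambda)=\sigma^{-2}(X^\top EX+\lambda dI)^{-1}X^\top Py.$$

Then $\hat\theta_*=p\,\theta(\hat\lambda)$. The vector $\Sigma^{1/2}\theta(\lambda)$ is the $\hat\beta$ of Lemma A.1, with the weights of Appendix A.2, noise $Qw$, and $L=\lambda\Sigma^{-1}$. Moreover ${\rm df}(\lambda)=\frac1d\operatorname{tr}(Z^\top DZG^{-1})$.

Let $\lambda_\Sigma\ge0$ solve $\frac1d\operatorname{tr}(bI+\lambda\Sigma^{-1})^{-1}=\chi$. There is a unique solution because $\chi=1/(b+\mu)\le1/b$.

Fix $L=\lambda_\Sigma\Sigma^{-1}$, so that $\chi_L=\chi$ and $a_L=a$. Let $l=\lambda_{\min}(L)$. The eigenvalues $L_j$ of $L$ lie in $[l,Kl]$, and the average of $1/(b+L_j)$ is $1/(b+\mu)$. Hence

$$l\le\mu\le\lambda_{\max}(L)\le Kl.\tag{14}$$

In particular $(\mu/K)I\preceq L\preceq K\mu I$, and Lemma A.1 applies uniformly over $\mathcal P_K$.

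**Replacing $\hat\lambda$ by $\lambda_\Sigma$.** If $\mu=0$, both are zero. Suppose $\mu>0$ and fix a small $\varepsilon>0$.

Multiplying $L$ by $1\pm\varepsilon$ moves $\Phi_L(\chi)$, and hence $\chi_L$, in the opposite direction by at least a constant times $\varepsilon$. Since $xb(x)$ is strictly increasing, Lemma A.1(i) shows that, with probability tending to one,

$${\rm df}((1+\varepsilon)\lambda_\Sigma)<1-\mu\chi<{\rm df}((1-\varepsilon)\lambda_\Sigma).$$

By (14), $\mu\lambda_{\min}(\Sigma)\le\lambda_\Sigma\le\mu\lambda_{\max}(\Sigma)$. So the cutoff in the definition of $\hat\lambda$ is at most $(\frac12+o_{\mathbb P}(1))\lambda_\Sigma$, and $\lambda_\Sigma/\hat\lambda\to1$ in probability.

The cutoff also gives $\lambda_\Sigma/\hat\lambda\le2K^2nd/\|Z\|_F^2$, so the convergence holds in every moment. By the resolvent identity,

$$\|\theta(\hat\lambda)-\theta(\lambda_\Sigma)\|_\Sigma\le\sqrt K\,|\lambda_\Sigma/\hat\lambda-1|\,\|\hat\beta\|.$$

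The right side tends to zero in mean square. Thus, uniformly,

$${\rm Risk}(\hat\theta_*)=1-2pC+p^2H+o(1).$$

**The worst signal direction.** The eigenvalues $W_j$ of $W$ have mean $\chi$ and lie between

$$W_-=\frac1{b+Kl}\qquad\text{and}\qquad W_+=\frac1{b+l}.$$

Put $\vartheta=\operatorname{tr}W^2/(d\chi^2)$ and $\kappa=\psi_1\gamma_1^2+\psi_2\gamma_2^2$. By (8) and the identity $\omega(1+\sigma^2)=R+\omega pq$,

$$S(C,H):=\chi^2T(C,H)=A(R+\omega pq)-2A\gamma_1C+\kappa H,\qquad\kappa=uR+pA(2tR+p\omega).\tag{15}$$

Since $\gamma_2\le\gamma_1$, we have $\kappa\le\gamma_1\chi b$. Since $W_j\le1/b$, we have $\vartheta\le1/(\chi b)$. So $\vartheta\kappa\le\gamma_1<1$, and we may solve the linear equation for $H$ in Lemma A.1(ii) with error $o(1)$.

For a real number $c$, let $H(c)$ solve

$$H(c)=c^2+\vartheta S(c,H(c)),\tag{16}$$

and put $\Psi(c)=1-2pc+p^2H(c)$. Since $S$ is affine and $\|\beta\|=1$, in the eigenbasis of $W$ we get

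$${\rm Risk}(\hat\theta_*)=\sum_j\beta_j^2\,\Psi(aW_j)+o(1),\qquad\Psi(c)=(1-pc)^2+\frac{p^2\vartheta\,S(c,c^2)}{1-\vartheta\kappa}.$$

For $0\le c\le a/b=A/(\chi b)$, we have $pc\le1$ by (9). On the same interval, $\frac{d}{dc}S(c,c^2)=2(\kappa c-A\gamma_1)\le0$. So $\Psi$ is nonincreasing there, and it remains to show that $\Psi(aW_-)\le R$.

**The worst spectrum.** Let $c=aW_-$. By (11) and (14), $q\le c\le A$. Write

$$c=q(1+\delta),\qquad A=q(1+\Delta),\qquad 0\le\delta\le\Delta,$$

and put $g=1-(1-t)(1+\Delta)$. By (8) and (10),

$$g=1-(1-tq)(1-u)=u+tq(1-u)\in[0,1].$$

We first show that a dispersed spectrum forces $c$ above $q$:

$$\vartheta-1\le\frac{(1-t)\,\delta(\Delta-\delta)}{1+g\delta}.\tag{17}$$

If $\mu=0$, then $\vartheta=1$ and $\Delta=\delta=0$, so (17) holds. If $\mu>0$, then $1/K=1-t$. By (10) and (11),

$$\frac\chi{W_+}=1-\chi(\mu-l),\qquad\frac{1+\Delta}{1+\delta}=\frac\chi{W_-}=1+\Delta-K\chi(\mu-l).$$

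Eliminating $\mu-l$ gives $W_+/\chi=(1+\delta)/(1+g\delta)$. Averaging $(W_+-W_j)(W_j-W_-)\ge0$ over $j$ gives the Bhatia–Davis inequality

$$\vartheta-1\le\Big(\frac{W_+}\chi-1\Big)\Big(1-\frac{W_-}\chi\Big)=\frac{(1-g)\delta}{1+g\delta}\cdot\frac{\Delta-\delta}{1+\Delta},$$

which is (17).

Now let $\bar H=q(1+2\delta)/p$. This choice makes $1-2pc+p^2\bar H=1-pq=R$. Since $1/p-q=\chi$,

$$\bar H-c^2=q\big[\chi(1+2\delta)-q\delta^2\big].\tag{18}$$

Substituting in (15), and using $AR=q\chi(1-u)$ from (10), gives

$$S(c,\bar H)=AR+qu\chi+2q\delta(u\chi+tAR)=q\chi(1+2g\delta).$$

Combine this with (17), the bound $1+2g\delta\le2(1+g\delta)$, and the identity $(1-t)\chi=1-q$:

$$\begin{aligned}\vartheta S(c,\bar H)&\le q\big[\chi(1+2g\delta)+2(1-q)\delta(\Delta-\delta)\big]\\&=q\big[\chi(1+2\delta)-2(1-q)\delta(1+\delta)\big].\end{aligned}$$

By (11), $q\delta\le A-q\le1-q$. Comparing with (18), we obtain $c^2+\vartheta S(c,\bar H)\le\bar H$.

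The right side of (16) is affine in $H(c)$ with slope $\vartheta\kappa<1$. Therefore $H(c)\le\bar H$, and $\Psi(c)\le R$. ∎

## Appendix C. Proofs of the corollaries

Write (2) as

$$(1-R)(R+\sigma^2)\,\frac{1-\psi t^2R}{(1-tR)^2}=\psi_1R.\tag{19}$$

The left side exceeds the right side below the root, and is smaller above it. So any change that strictly increases the ratio of the left side to the right side on $(0,1)$ strictly increases the root.

**Proof of Corollary 3.1.** The derivative in $t$ of the fraction in (19) is $2R(1-\psi t)/(1-tR)^3$, which is positive for $t<1/\psi$. This gives the monotonicity. Setting $t=1/\psi$ gives (5).

If $\psi\le1$ and $K\to\infty$, then $t\to1$. A limit $R<1$ would satisfy $k(R+\sigma^2)(1-\psi R)=\psi R(1-R)$. This is impossible, because the left side exceeds $R(1-R)$. ∎

**Proof of Corollary 3.2.** Part (a) is Theorem 2.4 with $t=1/\psi$ and $\hat\lambda=0$.

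For (b), the risk of an equivariant estimator at $(\Sigma,\theta_0)$ equals its risk at $(I,\Sigma^{1/2}\theta_0)$. Its worst-case risk therefore does not depend on $K$, and the lower bound at $K_*$ applies.

For (c), let $R=R(K_*)$. The worst-case risk of any multiple of $\hat\theta_{\rm int}(\rho)$ is attained at $\Sigma=I$ and any unit vector $\theta_0$. Let $C$ and $H$ be the limits of $\mathbb E\langle\theta_0,\hat\theta_{\rm int}\rangle$ and $\mathbb E\|\hat\theta_{\rm int}\|^2$ there.

The lower bound gives $1-2xC+x^2H\ge R$ for every real $x$. Equality at $x=1$ would force $C=H=1-R$. If $k=1$ or $\rho=0$, the estimator is unbiased, so $C=1$ and equality fails.

Otherwise apply Lemma A.1 with $e_1=\sigma^{-2}$, $e_2=\rho\sigma^{-2}$ and $L=0$. Then $W=\chi_LI$ and

$$C=\frac{\psi_1e_1\chi_L}{1+e_1\chi_L},\qquad1-C=\frac{\psi_2e_2\chi_L}{1+e_2\chi_L},$$

$$H-C^2=\frac{C^2(1+\sigma^2-2C+H)}{\psi_1}+\frac{(1-C)^2H}{\psi_2}.\tag{20}$$

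With $C=H=1-R$, equation (20) becomes $(1-R)(R+\sigma^2)/\psi_1=R-R^2/\psi_2$. By (5), the left side is $R-R^2/\psi$. Since $\psi_2<\psi$, this is a contradiction. ∎

**The first row of the table.** Take $\psi_1=\psi_2=\sigma=1$ and put $\alpha=1-C$. Since $e_2\le e_1$, we have $\alpha\le1/2$, with equality at $\rho=1$. By (20) the risk is $\alpha+1/(2\alpha)-1/2$. Its minimum on $(0,1/2]$ is $1$.

**Proof of Corollary 3.3.** The pairs $\sqrt k(\bar x_a,\bar y_a)$ are $m$ independent samples from the original model. So Theorem 2.4 applies with $(\psi_1,1)$ in place of $(\psi,k)$.

This changes (19) in two ways. First, $\psi$ becomes $\psi_1$ in the fraction, which strictly increases the root when $t>0$ and $k>1$. Second, $t$ becomes $\min\{1-1/K,1/\psi_1\}\ge t$, which cannot decrease the root. If $K=1$ or $k=1$, the equation is unchanged. ∎

**Proof of Corollary 4.1.** Adding $N(0,\tau^2/k^2)$ noise to each mean is equivalent to adding independent $N(0,\tau^2/k)$ noise to each response. So Theorem 2.4 applies. In (2), the factor $k(R+\sigma^2)$ becomes $k(R+\sigma^2)+\tau^2$, which is strictly increasing in $k$.

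The risk of a linear estimator depends on the noise only through its first two moments, and $\hat\theta_*$ is linear. This gives the last claim. ∎

## Appendix D. Proof of Lemma A.1

By rotation invariance, assume $L$ is diagonal with entries $L_j$. Write $U=O_*(\epsilon_d)$ if each moment of $|U|/\epsilon_d$ is bounded for large $d$, uniformly in $L$, $\beta$ and all indices.

We have $\|Z\|,\|h\|=O_*(\sqrt d)$ and $\|G^{-1}\|=O_*(1/d)$. The last bound is immediate if $\ell>0$. Otherwise it follows from $\psi>1$ and the estimate of Chen and Dongarra (2005),

$$\mathbb P(\sigma_{\min}(Z)\le x)\le\Big(\frac{e\,x\sqrt n}{n-d+1}\Big)^{n-d+1}\qquad(n\ge d\ge2,\ x>0).$$

The same bounds hold after deleting a row or a column of $Z$. In particular, $\|\hat\beta\|=O_*(1)$.

**Step 1: traces.** Let $z_i^\top$ be the $i$-th row of $Z$. Put

$$\hat\chi=\operatorname{tr}G^{-1},\qquad G_i=G-D_{ii}z_iz_i^\top,\qquad F=I-DZG^{-1}Z^\top.$$

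The Sherman–Morrison formula gives $F_{ii}=1/(1+D_{ii}z_i^\top G_i^{-1}z_i)$ and $|\operatorname{tr}G_i^{-1}-\hat\chi|\le\|G_i^{-1}\|$. Since $z_i$ is independent of $G_i$, concentration of Gaussian quadratic forms yields

$$F_{ii}=\frac1{1+D_{ii}\hat\chi}+O_*(d^{-1/2}).\tag{21}$$

Thus $\hat b:=\operatorname{tr}(FD)/d=b(\hat\chi)+o_{\mathbb P}(1)$.

We can write $FD=D^{1/2}(I-\Gamma)D^{1/2}$, where $0\preceq\Gamma\preceq I$ and $\Gamma$ has rank at most $d$. So $0\preceq FD\preceq D$ and $\hat b\ge\min(e_1,e_2)(n-d)/d$. Under either hypothesis on $\ell$, it follows that $L_j+\hat b$ is bounded below by a positive constant.

Let $\zeta_j$ be the $j$-th column of $Z$, and let $M_j$ be the matrix $FD$ computed without coordinate $j$. The block inverse formula gives

$$1/(G^{-1})_{jj}=dL_j+\zeta_j^\top M_j\zeta_j,$$

and shows that $M_j-FD$ has rank at most one. Also $0\preceq M_j\preceq D$, and $M_j$ is independent of $\zeta_j$. Hence $\zeta_j^\top M_j\zeta_j/d=\hat b+O_*(d^{-1/2})$. Since $d(G^{-1})_{jj}=O_*(1)$,

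$$d(G^{-1})_{jj}=\frac1{L_j+\hat b}+O_*(d^{-1/2}).$$

Average over $j$ and divide by $\hat\chi$. Since $\hat\chi\ge d/\|G\|$ is bounded below with high probability, we get $\Phi_L(\hat\chi)=1+o_{\mathbb P}(1)$. The properties of $\Phi_L$ in Appendix A.3 now give $\hat\chi=\chi_L+o_{\mathbb P}(1)$.

As $F_{ii}\in[0,1]$, equation (21) implies

$$F_{ii}-\frac1{1+D_{ii}\chi_L}\to0\quad\text{in every moment, uniformly in }i.\tag{22}$$

Finally, $\operatorname{tr}(Z^\top DZG^{-1})=\sum_i(1-F_{ii})$. This proves (i).

**Step 2: residuals.** Let $r=h-DZ\hat\beta$ and $\hat\beta^{(i)}=G_i^{-1}(Z^\top h-z_ih_i)$. Then

$$\hat\beta-\hat\beta^{(i)}=G_i^{-1}z_ir_i,\qquad r_i=F_{ii}\big(h_i-D_{ii}z_i^\top\hat\beta^{(i)}\big).$$

The vector $\hat\beta^{(i)}$ is independent of $(z_i,h_i)$. So $r_i=O_*(1)$ and $\|\hat\beta-\hat\beta^{(i)}\|=O_*(d^{-1/2})$. Squaring the formula for $r_i$, using (22), and summing over $i$ gives

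$$\mathbb E\|r\|^2/d=T(C,H)+o(1).\tag{23}$$

**Step 3: integration by parts.** We use Stein's identity and its second-order form (Bellec and Zhang, 2021). Let $\zeta\sim N(0,I_n)$, and let $f:\mathbb R^n\to\mathbb R^n$ be weakly differentiable with Jacobian $J$ and $\mathbb E\|f\|^2+\mathbb E\|J\|_F^2<\infty$. Then

$$\mathbb E[\zeta^\top f-\operatorname{tr}J]=0,\qquad\mathbb E(\zeta^\top f-\operatorname{tr}J)^2=\mathbb E\|f\|^2+\mathbb E\operatorname{tr}(J^2).\tag{24}$$

Regard $r$ as a function of $\zeta_j$, with $w$ and the other columns fixed. Differentiating the normal equations $Z^\top r=dL\hat\beta$ gives its Jacobian

$$J_j=F\big(\sigma^{-2}\beta_j\Pi-\hat\beta_jD\big)-DZG^{-1}v_jr^\top,$$

where $v_j$ is the $j$-th basis vector of $\mathbb R^d$. Since $\|F\|$ and $\|DZG^{-1}\|_F$ are $O_*(1)$,

$$\sum_j\|J_j\|_F^2=O_*(d).\tag{25}$$

If $\ell>0$, then $r$ is smooth in $\zeta_j$. If $\ell=0$, it is smooth outside a subspace of codimension $n-d+1\ge2$. In both cases the moment bounds justify (24).

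Put $\xi_j=\zeta_j^\top r-\operatorname{tr}J_j$ and $\hat a=\operatorname{tr}(F\Pi)/(\sigma^2d)$. The normal equations give

$$\xi=d(L+\hat bI)\hat\beta-d\hat a\beta+G^{-1}Z^\top Dr.$$

The last term has norm $O_*(1)$. By (22), $\hat a-a_L$ and $\hat b-b(\chi_L)$ tend to zero in every moment. Therefore

$$\mathbb E\big\|\hat\beta-a_LW\beta-W\xi/d\big\|^2\to0.$$

By (24), $\mathbb E\xi=0$. Since $W$ is diagonal and bounded, (23), (24) and (25) give

$$\mathbb E\|W\xi/d\|^2=\frac{\operatorname{tr}W^2}{d}\,T(C,H)+o(1).$$

Both formulas in (ii) follow. ∎
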